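# How Bottlenecks Set the Rate of Learning: Compositionality and Maximum Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of regression, up to logarithmic factors, for compositions of Hölder functions along an arbitrary computational graph. This rate was known only when no function has more arguments than the earlier layers can supply. In general, the number of arguments of a node must be replaced by the value of a maximum flow into that node. Every node has capacity one, and a node of smoothness $\beta<1$ multiplies the flow by $1/\beta$. The proof rests on a max-flow min-cut theorem for the dimension of hidden representations. We also allow Lipschitz nodes with a bounded Sobolev norm, and find a phase transition: below the Sobolev embedding threshold, the hardest hidden distribution can have an intermediate dimension. Sparse ReLU networks reach all of these rates without knowing the graph or the smoothness.

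## 1 Introduction

A standard explanation for the success of deep networks in high dimension is that the target is assembled from functions that each have few arguments (Horowitz & Mammen, 2007; Baraud & Birgé, 2014; Mhaskar & Poggio, 2016; Bauer & Kohler, 2019; Kohler & Langer, 2021). The reference result is due to Schmidt-Hieber (2020); see Castillo (2024) for a review. Suppose that $f^*=g_L\circ\cdots\circ g_0$, where $g_i$ maps dimension $d_i$ to dimension $d_{i+1}$, and each component of $g_i$ is $\beta_i$-Hölder and reads $t_i$ variables. Then ReLU networks trained on $N$ samples have squared error $N^{-2/(2+\bar r)}$ up to logarithms, with
$$\bar r=\max_i\frac{t_i}{\beta_i\prod_{l>i}\min\{\beta_l,1\}}.$$

The matching lower bound requires $t_i\le\min\{d_0,\dots,d_{i-1}\}$ for all $i$. Schmidt-Hieber notes that the minimax rate is hard to determine outside of this regime, and leaves it open. The condition fails whenever a few variables are expanded into many features that are then read jointly. The hidden distributions can then be singular, and counting arguments overestimates the difficulty of the task.

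Singular distributions are well understood when they appear at the input, where the box dimension of the support replaces the ambient dimension (Nakada & Imaizumi, 2020; see Kohler et al., 2023, for manifolds). A hidden distribution is different, because its dimension depends on unknown functions upstream. Bottlenecks lower this dimension, rough functions can raise it, and several nodes may share the same source.

The same issue affects compositions of functions with integrated smoothness. Suzuki & Nitanda (2021) treat Besov layers above the embedding threshold, where uniform approximation is available. Jacot et al. (2025) treat chains of Lipschitz Sobolev functions, and their guarantee for trained networks assumes continuous hidden distributions.

### 1.1 Contribution

We attach to each node $v$ of a computational graph the value $D_v$ of a maximum flow with gains, which is computed by a linear program. We show that $D_v$ is exactly the largest dimension that the arguments of $v$ can have (Theorem 1).

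For Hölder nodes, we deduce that the minimax rate is $N^{-2/(2+r)}$ up to logarithms, with
$$r=\max_v\frac{D_v}{\beta_v\lambda_v},$$
where $\lambda_v$ is the Hölder exponent of the roughest path from $v$ to the output (Theorems 2 and 3). No condition is placed on the graph. This settles the exponent for all parameters of Schmidt-Hieber's model (Corollary 5).

The same theorems cover inputs of low dimension and Lipschitz Sobolev nodes, with no assumption on the hidden distributions.

## 2 Computational Graphs

A computational graph is a finite directed acyclic graph. Its nodes without parents are the inputs $I=\{1,\dots,d\}$. The other nodes form a set $V$, and each of them has a directed path to an output node $o\in V$. A node $v\in V$ has parents $P(v)$, fan-in $k_v=|P(v)|$, and a function $f_v:[0,1]^{k_v}\to[0,1]$. For $x\in[0,1]^d$ we set
$$z_i(x)=x_i\quad(i\in I),\qquad z_v(x)=f_v\big(z_{P(v)}(x)\big)\quad(v\in V),$$
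where $z_U=(z_u)_{u\in U}$. The graph computes $z_o$.

We fix a radius $R>0$ and write $\|\cdot\|$ for the maximum norm on vectors. Each $f_v$ ranges over a class $\mathcal F_v$ of one of two types.

- **Hölder nodes**, with smoothness $\beta_v>0$. The derivatives of order at most $\kappa_v=\lceil\beta_v\rceil-1$ are bounded by $R$, and those of order $\kappa_v$ are $(\beta_v-\kappa_v)$-Hölder with constant $R$. We set $\alpha_v=\min\{\beta_v,1\}$.
- **Sobolev nodes**, with an integer $\nu_v\ge1$ and $2\le q_v<\infty$. Both $\|f_v\|_{W^{\nu_v,q_v}([0,1]^{k_v})}$ and $\mathrm{Lip}(f_v)$ are at most $R$. We set $\kappa_v=\nu_v-1$ and $\alpha_v=1$.

In both cases $f_v$ is $\alpha_v$-Hölder. We denote by $\mathcal F$ the set of all functions computed by the graph.

*Remark.* A vector-valued map is a group of scalar nodes with the same parents, so chains of vector-valued maps are included.

### 2.1 Learning Setup

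We observe $N$ independent pairs $(X,f^*(X)+\xi)$, where $f^*\in\mathcal F$, $X\sim\pi$, and $\xi$ is an independent standard Gaussian. The error of an estimator is $\mathcal L(\hat f)=\|\hat f-f^*\|^2_{L_2(\pi)}$.

Let $\mathcal N(S,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $S$. We fix $A\ge2^d$ and take for $\Pi$ one of two families of distributions on $[0,1]^d$.

- **Bounded density.** The density of $\pi$ is at most $A$. We set $d_*=d$, and $m(U)=|U\cap I|$ for a set of nodes $U$.
- **Bounded dimension.** For a real number $d_*\in[1,d]$, we have $\mathcal N(\operatorname{supp}\pi,\delta)\le A\delta^{-d_*}$ for all $\delta\le1$. We set $m(U)=0$. The choice $d_*=d$ allows every distribution.

Our object of study is the minimax risk
$$\mathcal R_N=\inf_{\hat f}\ \sup_{\pi\in\Pi,\ f^*\in\mathcal F}\mathbb E\,\mathcal L(\hat f).$$
Constants $c,C>0$ may change from line to line. They depend only on the graph, the node classes, $A$ and $d_*$. Statements involving $N$ hold for all large $N$.

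## 3 The Dimension of Hidden Representations

A function $f_v$ only has to be learned on the set of values taken by $z_{P(v)}$. We therefore first ask how large the image of $z_U$ can be, for a set $U\subset I\cup V$.

### 3.1 Flows and Cuts

We add a root node $0$ as the only parent of every input, and set $\alpha_i=1/d_*$ for $i\in I$. Let $M$ be the total number of nodes.

A *flow into $U$* consists of an amount $\phi_{wu}\ge0$ on each edge $w\to u$ and an amount $t_u\ge0$ collected at each node, with $t_u=0$ outside of $U$. Writing $\mathrm{out}(u)=t_u+\sum_{u'}\phi_{uu'}$, we require
$$\mathrm{out}(u)\le1\quad\text{for all }u,\qquad\quad \mathrm{out}(u)\le\frac1{\alpha_u}\sum_{w\in P(u)}\phi_{wu}\quad\text{for }u\ne0.$$
We define $D(U)$ as the maximum of $\sum_u t_u$ over all flows. The first constraint says that a scalar carries at most one dimension. The second says that an $\alpha$-Hölder map multiplies dimension by at most $1/\alpha$. The root limits the total supply of the inputs to $d_*$.

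Given weights $y_u\ge0$ on the nodes, define recursively
$$b_0(y)=y_0,\qquad b_u(y)=y_u+\alpha_u\min_{w\in P(u)}b_w(y).$$
We call $y$ a *cut* if $b_u(y)\ge1$ for all $u\in U$. One can think of $b_u$ as the number of known digits of $z_u$, in units of $\log(1/\delta)$. Some of these digits follow from the digits of the parents, and we pay for $y_u$ more. Linear programming duality (Appendix A.1) gives
$$D(U)=\min\Big\{\sum_u y_u:\ y\text{ is a cut}\Big\}.\tag{1}$$

If $d_*=d$ and $\alpha_v=1$ for all $v\in V$, Menger's theorem identifies $D(U)$ with the largest number of vertex-disjoint paths from $I$ to $U$. In general $D(U)$ need not be an integer.

### 3.2 Dimension Equals Flow

**Theorem 1.** *Let $U\subset I\cup V$.*

*(1) For all $\pi\in\Pi$, all $f_v\in\mathcal F_v$ and all $\delta\le1$, we have $\mathcal N(z_U(\operatorname{supp}\pi),\delta)\le C\delta^{-D(U)}$.*

*(2) For every $s\in[m(U),D(U)]$ and $\delta\le1/2$, there are $\pi\in\Pi$ and $f_v\in\mathcal F_v$ such that, for independent $X,X'\sim\pi$,*
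$$\mathcal N(z_U(\operatorname{supp}\pi),\delta)\le C\delta^{-s},\qquad \mathbb P\big[\|z_U(X)-z_U(X')\|\le\delta\big]\le C\delta^s\log^M(1/\delta).$$
*For the bounded density family, $\pi$ can be taken uniform.*

The difficulty in (2) is that an optimal flow splits and merges fractions of a dimension, and a very smooth node cannot select some digits of its arguments while discarding the others. We avoid routing digits by drawing all the node functions at random. We then show that whenever two inputs collide on $U$, the contractions of their distance at the different nodes define a cut. The cost of this cut bounds the probability of the collision.

For a single random map, this is the energy method of fractal geometry (Kaufman, 1968; Kahane, 1985), and our rough nodes are random Weierstrass series similar to those of Hunt (1998). That random local maps attain a min-cut is the principle of network coding (Ahlswede et al., 2000; Ho et al., 2006). Cuts that count digits appear in Avestimehr et al. (2011).

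## 4 Minimax Rates for Compositions

### 4.1 The Exponent of a Graph

We write $D_v=D(P(v))$ and $m_v=m(P(v))$, so that $\max\{1,m_v\}\le D_v\le k_v$. The smoothness of node $v$ *on a set of dimension $s$* is
$$\beta_v(s)=\beta_v\quad\text{(Hölder)},\qquad\quad \beta_v(s)=\max\Big\{1,\ \nu_v-\frac{k_v-s}{q_v}\Big\}\quad\text{(Sobolev)}.$$
An error at $v$ can be amplified on its way to the output. This is measured by
$$\lambda_v=\min_{v\to v_1\to\cdots\to v_j=o}\alpha_{v_1}\cdots\alpha_{v_j},\qquad\lambda_o=1.$$
The exponents of a node and of the graph are
$$\rho_v=\max_{m_v\le s\le D_v}\frac{s}{\beta_v(s)},\qquad\quad r=\max_{v\in V}\frac{\rho_v}{\lambda_v}.$$

**Theorem 2.** *For every computational graph and both families $\Pi$,*
$$\mathcal R_N\ge c\,(N\log^MN)^{-\frac2{2+r}}.$$
*For the bounded density family, the bound holds with $\pi$ fixed to the uniform distribution.*

We will see in Theorem 3 that this exponent is attained. It describes several different effects.

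**Fractional dimensions:** Consider $f^*(x)=h(g_1(x_1),g_2(x_1),g_3(x_2))$, where $h$ is Lipschitz and the $g_i$ are $\frac23$-Hölder. Counting arguments gives the exponent $3$. So does treating $f^*$ as a $\frac23$-Hölder function of two variables. Choosing linear $g_i$ only gives the lower bound $2$. In the maximum flow, $x_1$ delivers $\frac32$ through $g_1$ and $g_2$, while $x_2$ delivers $1$ through $g_3$. Hence $r=\frac52$, and the rate is $N^{-4/9}$.

**Inputs of low dimension:** If all nodes are Lipschitz, $D_v$ is the minimum of $d_*$ and the number of disjoint paths into $P(v)$. With rough nodes $D_v$ can exceed $d_*$, so the dimension of the data does not bound the dimension seen by later nodes.

**A phase transition for Sobolev nodes:** If $\nu_vq_v\ge k_v$, the ratio $s/\beta_v(s)$ is nondecreasing, and the hardest hidden distribution has the largest dimension $D_v$. If $\nu_vq_v<k_v$, the hardest dimension is the point of $[m_v,D_v]$ closest to $k_v-(\nu_v-1)q_v$. The earlier nodes then concentrate the data on a set of small volume, where the Sobolev norm constrains $f_v$ very little.

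For instance, take $f^*=h\circ g$ with uniform inputs, a very smooth $g:[0,1]^{10}\to[0,1]^{10}$, and a Lipschitz $h\in W^{2,2}$. Then $r=8$, although the ratio of dimension to smoothness is $5$. The entropy exponent $\max_vk_v/\nu_v$ stated for such chains by Jacot et al. (2025) therefore needs an additional hypothesis below the threshold, such as a uniform bound on the hidden densities.

### 4.2 Reaching the Minimax Rate with ReLU Networks

Let $\ell=\lceil\log_2N\rceil$. Let $\mathcal H_K$ be the set of ReLU networks with depth at most $\ell^2$, width at most $N$, at most $K$ nonzero parameters, and output clipped to $[0,1]$. The parameters are multiples of $2^{-\ell^5}$ and are at most $2^{\ell^2}$ in absolute value.

On the first half of the data, we compute a least squares fit in $\mathcal H_K$ for each power of two $K\le N$. We let $\hat f$ be the fit with the smallest squared error on the second half. This estimator does not depend on the graph, on the node classes or on $\Pi$.

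**Theorem 3.** *For every computational graph and both families $\Pi$,*
$$\sup_{\pi\in\Pi,\ f^*\in\mathcal F}\mathbb E\,\mathcal L(\hat f)\le CN^{-\frac2{2+r}}\log^CN.$$

For Hölder nodes, an estimator that knows the graph avoids the logarithms.

**Proposition 4.** *If all nodes are Hölder and $\Pi$ is the bounded density family, then $\mathcal R_N\le CN^{-2/(2+r)}$. If moreover $\beta_v\ge1$ for all $v$, then $\mathcal R_N\ge cN^{-2/(2+r)}$.*

**Limitations:** With rough nodes or Sobolev nodes, our bounds differ by a power of $\log N$. Sobolev nodes are assumed to be Lipschitz. We do not track how the constants grow with the graph. Finally, Theorem 3 concerns exact minimizers of the training error and says nothing about finding them.

#### 4.2.1 Layered compositions

We return to the model of the introduction, with all ranges normalized to $[0,1]$. Thus $g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$, with $d_{L+1}=1$, and each component of $g_i$ reads at most $t_i\le d_i$ variables. These variables are unknown, so the class is a finite union over the possible wirings. Let $\alpha_i=\min\{\beta_i,1\}$ now denote the exponent of layer $i$.

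**Corollary 5.** *For uniform inputs and arbitrary $(d_i,t_i,\beta_i)$, the minimax risk of this class is $N^{-2/(2+r)}$ up to logarithmic factors, where*
$$r=\max_i\frac{D_i}{\beta_i\prod_{l>i}\alpha_l}$$
*and $D_i$ is the largest value of $D_v$ over all wirings and all components $v$ of $g_i$. If $t_l\ge\min\{2,d_l\}$ for every $l<L$ with $\beta_l<1$, then*
$$D_i=\min\Big\{t_i,\ \min_{j<i}\frac{d_j}{\alpha_j\cdots\alpha_{i-1}}\Big\}.\tag{2}$$

Under Schmidt-Hieber's condition we have $D_i=t_i$, and we recover $\bar r$. For $(d_0,d_1)=(4,10)$, $(t_0,t_1)=(2,10)$ and $(\beta_0,\beta_1)=(\frac45,\frac32)$, we find $r=\frac{10}3$. Here $\bar r=\frac{20}3$, and ignoring the composition gives $5$.

The condition for (2) cannot be dropped. For $(d_0,d_1)=(2,3)$, $(t_0,t_1)=(1,3)$ and $\beta_0=\frac23$, the best wiring is that of the first example in Section 4.1. It gives $D_1=\frac52$, whereas (2) would give $3$.

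## 5 Conclusion

We have found the minimax exponent for compositions of Hölder and Lipschitz Sobolev functions on any computational graph. The cost of a node depends on the flow that reaches it from the inputs and on the roughest path that leads from it to the output. Sparse ReLU networks adapt to both, even when the hidden distributions are singular.

---

# Appendix

The proofs are arranged in five sections:

1. Section A proves the duality (1) and Theorem 1.
2. Section B proves the lower bound, Theorem 2.
3. Section C builds the approximating networks and proves Theorem 3.
4. Section D proves Proposition 4.
5. Section E proves Corollary 5.

## A Flows, Cuts and Dimension

### A.1 Duality

The flow program is feasible and bounded. Attach a multiplier $y_u\ge0$ to the constraint $\mathrm{out}(u)\le1$, and a multiplier $a_u\ge0$ to the constraint $\alpha_u\mathrm{out}(u)\le\sum_w\phi_{wu}$. With the convention $\alpha_0a_0=0$, the dual program minimizes $\sum_uy_u$ subject to
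$$a_u\le y_w+\alpha_wa_w\quad\text{for every edge }w\to u,\qquad\quad y_u+\alpha_ua_u\ge1\quad\text{for }u\in U.$$
Fix $y$. By induction in topological order, the coordinatewise largest solution of the edge constraints is $a_u=\min_{w\in P(u)}b_w(y)$. So $y$ extends to a dual feasible point exactly when it is a cut. This proves (1).

### A.2 Cuts give coverings

*Proof of Theorem 1(1).* Let $y$ be an optimal cut and $b=b(y)$. Partition $\operatorname{supp}\pi$ into at most $A\delta^{-y_0}$ cells of diameter at most $\delta^{y_0/d_*}$. We visit the nodes $u\ne0$ in topological order, and refine the partition so that $z_u$ varies by at most $\delta^{b_u}$ on each cell.

When we reach $u$, each parent $w$ varies by at most $\delta^{b_w}$ on each cell. So $z_u$ varies by at most
$$C\delta^{\alpha_u\min_wb_w}=C\delta^{b_u-y_u}.$$
For an input, the same bound follows from the initial partition. Splitting each cell into at most $\lceil C\delta^{-y_u}\rceil$ pieces according to the value of $z_u$ completes the step.

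We end with at most $C\delta^{-\sum_uy_u}=C\delta^{-D(U)}$ cells. Since $b_u\ge1$ on $U$, the image of each cell under $z_U$ has diameter at most $\delta$. ∎

### A.3 Collisions give cuts

**Lemma 6.** *Let $k\ge1$, $\alpha\in(0,1]$ and $\eta>0$. There is a random function $g:[0,1]^k\to[0,\eta]$ that is always $\alpha$-Hölder with constant $\eta$, is linear if $\alpha=1$, and satisfies*
$$\mathbb P\big[|g(z)-g(z')|\le t\|z-z'\|^\alpha\big]\le C_{k,\alpha,\eta}\,t\qquad\text{for all }z\ne z'\text{ and }t>0.$$

*Proof.* All coefficients $\xi$ below are independent and uniform on $[0,1]$, and $c$ is small. Let $\Delta=\|z-z'\|=|z_i-z_i'|$. It suffices to find one coefficient that enters $g(z)-g(z')$ with a factor of absolute value at least $c\Delta^\alpha/4$. Conditioning on the other coefficients then bounds the probability by $8t/c$.

For $\alpha=1$, take $g(z)=c\sum_l\xi_lz_l$ and use $\xi_i$. For $\alpha<1$, take
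$$g(z)=c\sum_{l=1}^k\sum_{j\ge0}2^{-j\alpha}\Big(\xi_{lj}\big(1+\cos(2^jz_l)\big)+\xi'_{lj}\big(1+\sin(2^jz_l)\big)\Big).$$
This function is $\alpha$-Hölder because $\sum_j2^{-j\alpha}\min\{2,2^j\Delta\}\le C\Delta^\alpha$.

Choose $j\ge0$ with $2^j\Delta\in[1,2)$. The points of the unit circle with angles $2^jz_i$ and $2^jz_i'$ are at Euclidean distance at least $2\sin\frac12$. So either their cosines or their sines differ by at least $\frac12$. Since $2^{-j\alpha}\ge\Delta^\alpha/2$, one of $\xi_{ij},\xi'_{ij}$ has the required factor. ∎

*Proof of Theorem 1(2).* There are three steps: (1) tune the value of the minimum cut to $s$, (2) draw the functions at random, (3) read a cut from each collision.

(1) Let $W=V$ for the bounded density family, and $W=I\cup V$ for the bounded dimension family. For $\tau\in[0,1]$ define
$$D_\tau=\min\Big\{\sum_uy_u:\ y\ge0,\ \ y+\tau\mathbf 1_W\text{ is a cut}\Big\}.$$
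For $\tau\le\tau'$ we have $D_{\tau'}\le D_\tau\le D_{\tau'}+M(\tau'-\tau)$, so $D_\tau$ is continuous in $\tau$. It equals $D(U)$ at $\tau=0$. At $\tau=1$ it is at most $m(U)$, as the choice $y=\mathbf 1_{U\setminus W}$ shows. We fix $\tau$ with $D_\tau=s$.

(2) For each $u\in W$, draw independently a function $g_u$ from Lemma 6 with exponent $\alpha_u$, and set $f_u=\delta^\tau g_u$. If $\eta\le1$ is a small enough constant, then $f_v\in\mathcal F_v$ for all $v\in V$.

For the bounded density family, let $\pi$ be uniform. For the bounded dimension family, let the root value $z_0$ be uniform on $[0,1]$, and let $\pi$ be the law of $(f_i(z_0))_{i\in I}$. This curve is $1/d_*$-Hölder with constant at most one. Hence $\mathcal N(\operatorname{supp}\pi,\delta')\le\lceil\delta'^{-d_*}\rceil$ for all $\delta'\le1$, and $\pi\in\Pi$.

Now repeat the argument of Section A.2 with a minimizer $y$ for $D_\tau$ and with $b=b(y+\tau\mathbf 1_W)$. For the bounded dimension family, start from intervals of length $\delta^{y_0}$ for $z_0$. Thanks to the factor $\delta^\tau$, the variation of $z_u$ before its step is again at most $C\delta^{b_u-y_u}$. So the covering bound $C\delta^{-s}$ holds for every realization.

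(3) Run the random graph on two independent samples, and let $\Delta_u$ be the absolute difference of the two values at $u$. For $u\in W$ define
$$T_u=\frac{\Delta_u}{\delta^\tau\max_{w\in P(u)}\Delta_w^{\alpha_u}}.$$
For the nodes whose values are drawn uniformly, let $T_u=\Delta_u$. The root plays no role for the bounded density family, and there we let $T_0=\Delta_0=1$.

Reveal the randomness node by node in topological order. By Lemma 6, $\mathbb P[T_u\le t\mid\text{past}]\le Ct$. In particular, all $\Delta_u$ are almost surely positive by induction, so the ratios are well defined. For $\theta\in[\frac12,1)$ it follows that
$$\mathbb E\big[\min\{T_u,1\}^{-\theta}\mid\text{past}\big]\le1+\int_1^\infty Ct^{-1/\theta}\,dt\le\frac{C}{1-\theta}.\tag{3}$$

Define random weights $Y_u\ge0$ by $\delta^{Y_u}=\min\{T_u,1\}$, and let $b=b(Y+\tau\mathbf 1_W)$. We claim that $\Delta_u\ge\delta^{b_u}$ for all $u$. This is clear for $u\notin W$, because $b_u\ge Y_u$. For $u\in W$, induction gives
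$$\Delta_u\ge\delta^{Y_u}\,\delta^\tau\max_{w\in P(u)}\delta^{\alpha_ub_w}=\delta^{b_u}.$$

Suppose that $\Delta_u\le\delta$ for all $u\in U$. Then $b_u\ge1$ on $U$, so $Y+\tau\mathbf 1_W$ is a cut and $\sum_uY_u\ge s$. By Markov's inequality and (3), this event has probability at most
$$\delta^{\theta s}\,\mathbb E\prod_u\min\{T_u,1\}^{-\theta}\le\delta^{\theta s}\Big(\frac C{1-\theta}\Big)^M.$$
The choice $\theta=1-1/\log(e^2/\delta)$ gives $C\delta^s\log^M(1/\delta)$. This probability is an average over the random functions, so some realization satisfies the same bound. ∎

## B The Lower Bound

*Proof of Theorem 2.* We (1) spread the data over about $\delta^{-s}$ cubes, (2) place a bump on each cube, and (3) apply Assouad's argument (Tsybakov, 2009).

Choose $v$ and $s\in[m_v,D_v]$ that attain the maxima in the definition of $r$. Write $k=k_v$, $\beta=\beta_v(s)$ and $\lambda=\lambda_v$, so that $r=s/(\beta\lambda)$. Let
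$$\delta=(N\log^MN)^{-1/(2\beta\lambda+s)}.$$

(1) Apply Theorem 1(2) with $U=P(v)$. This fixes $\pi$ and the functions at the ancestors of $v$. Let $\mu$ be the law of $z_{P(v)}(X)$.

Partition $\mathbb R^k$ into half-open cubes $Q$ of side $\delta$, and let $3Q$ be the union of $Q$ and its neighbors. At most $C\delta^{-s}$ cubes have positive mass. Moreover $\sum_Q\mu(Q)^2\le p$, where $p=C\delta^s\log^M(1/\delta)$. Using $ab\le(a^2+b^2)/2$, we get
$$\sum_Q\mu(Q)\,\mu(3Q)\le3^kp.$$
So the cubes with $\mu(3Q)\le2\cdot3^kp$ carry at least half of the mass. Among those of positive mass, we keep the heaviest residue class of grid indices modulo $3$. We obtain a family $\mathcal Q$ whose enlarged cubes $3Q$ are disjoint, with
$$|\mathcal Q|\le C\delta^{-s},\qquad \mu(3Q)\le Cp\ \text{ for }Q\in\mathcal Q,\qquad\sum_{Q\in\mathcal Q}\mu(Q)\ge\frac{3^{-k}}2.\tag{4}$$

(2) Let $\psi_Q$ be a translate and dilate of a fixed smooth function with values in $[0,1]$, equal to one on $Q$ and supported in the interior of $3Q$. For $\omega\in\{0,1\}^{\mathcal Q}$, set
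$$f_v=c_1\delta^\beta\sum_{Q\in\mathcal Q}\omega_Q\psi_Q.$$
Its derivatives of order $j\le\kappa_v+1$ are bounded by $Cc_1\delta^{\beta-j}$.

For a Hölder node, the increments of the derivatives of order $\kappa_v$ are therefore at most
$$Cc_1\delta^{\beta-\kappa_v}\min\{1,\|z-z'\|/\delta\}\le Cc_1\|z-z'\|^{\beta-\kappa_v}.$$
For a Sobolev node, $\beta\ge1$ gives $\mathrm{Lip}(f_v)\le Cc_1$. The support of $f_v$ has volume at most $C\delta^{k-s}$, so
$$\|f_v\|_{W^{\nu_v,q_v}}\le Cc_1\delta^{\beta-\nu_v+(k-s)/q_v}\le Cc_1.$$
In both cases $f_v\in\mathcal F_v$ when $c_1$ is small.

Take a path $v=v_0\to\cdots\to v_j=o$ that attains $\lambda$. Its nodes are not ancestors of $v$, so their functions are still free. As in Schmidt-Hieber (2020), we let $z_{v_i}=c\,z_{v_{i-1}}^{\alpha_{v_i}}$ for $i\ge1$, which is admissible for small $c$. All remaining functions are set to zero. The bumps have disjoint supports, so the graph computes
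$$F_\omega=h\sum_{Q\in\mathcal Q}\omega_Q\,\psi_Q^\lambda\circ z_{P(v)},\qquad h=c\,(c_1\delta^\beta)^\lambda.$$

(3) Let $w_Q=\int\psi_Q^{2\lambda}\,d\mu$, so that $\mu(Q)\le w_Q\le\mu(3Q)$. Flipping $\omega_Q$ changes $F_\omega$ only on $E_Q=\{x:z_{P(v)}(x)\in3Q\}$, and the change has squared norm $h^2w_Q$.

The Kullback–Leibler divergence between the two laws of the data is $Nh^2w_Q/2$. By (4) and the choice of $\delta$, it is at most $Cc_1^{2\lambda}$, which is below $\frac12$ for small $c_1$. By Pinsker's inequality, the total variation distance is then at most $\frac12$.

For any function, the squared errors on $E_Q$ with respect to these two targets sum to at least $h^2w_Q/2$. Hence, for uniformly random $\omega$, every estimator has expected squared error at least $h^2w_Q/8$ on $E_Q$. The sets $E_Q$ are disjoint, so (4) gives
$$\mathcal R_N\ge\frac{h^2}8\sum_{Q\in\mathcal Q}w_Q\ge c\,\delta^{2\beta\lambda}=c\,(N\log^MN)^{-\frac2{2+r}}.\qquad∎$$

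## C Approximation and Learning with ReLU Networks

### C.1 Approximating one node

We use adaptive piecewise polynomial approximation, in the tradition of Birman & Solomjak (1967). We rely on two standard results.

- *Bramble–Hilbert lemma* (Brenner & Scott, 2008, Chapter 4). For a cube $B$ of side $h$ and $f\in W^{\nu,q}(B)$, there is a polynomial $p$ of degree less than $\nu$ with $\|f-p\|_{L_q(B)}\le Ch^\nu|f|_{W^{\nu,q}(B)}$.
- *Multiplication by ReLU networks* (Yarotsky, 2017, Proposition 3, applied repeatedly). The product of a fixed number of reals in $[0,1]$ can be computed to accuracy $\eta\le\frac12$ by a ReLU network with bounded weights, whose depth and size are $O(\log(1/\eta))$.

In this subsection we drop the index $v$.

**Lemma 7.** *Let $f\in\mathcal F_v$. Let $\mu$ be a probability measure on $[0,1]^k$ such that, for all $\delta\le1$, we have $\mathcal N(\operatorname{supp}\mu,\delta)\le C\delta^{-D}$ and every Borel set of diameter at most $\delta$ has mass at most $C\delta^m$. Let $\epsilon\le\frac12$ and $J=\lceil\log_2(1/\epsilon)/\alpha\rceil$. Then there is a function $\tilde f$ such that:*

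- *$\|f-\tilde f\|_{L_2(\mu)}\le CJ^2\epsilon$;*
- *$\tilde f$ is $\alpha$-Hölder on $[0,1]^k$ with constant $CJ$;*
- *$\tilde f$ is uniformly within $\epsilon$ of a ReLU network of depth $CJ$ with at most $CJ^3\epsilon^{-\rho}$ nonzero parameters, each at most $\epsilon^{-C}$ in absolute value.*

*Proof.* We (1) expand $f$ over scales, (2) group the terms by their mass, (3) keep the groups that matter, and (4) realize the result with a network.

(1) For $a\in2^{-j}\mathbb Z^k\cap[0,1]^k$, let $\varphi_{j,a}(z)=\prod_i(1-2^j|z_i-a_i|)_+$. For each $j$, these functions form a partition of unity on $[0,1]^k$. The support $B_{j,a}\subset[0,1]^k$ of $\varphi_{j,a}$ is a box with sides between $2^{-j}$ and $2^{1-j}$.

Let $p_{j,a}$ be the $L_2(B_{j,a})$ projection of $f$ on the polynomials of degree at most $\kappa$. Let $B\subset[0,1]^k$ be any box that contains $B_{j,a}$ and has sides at most $8\cdot2^{-j}$. By rescaling and the equivalence of norms on polynomials,
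$$\|p_{j,a}-p\|_{L_\infty(B)}\le\frac C{|B|}\int_B|f-p|\qquad\text{for every polynomial }p\text{ of degree at most }\kappa.\tag{5}$$
Taking $p$ constant shows that $A_jf=\sum_a\varphi_{j,a}p_{j,a}$ satisfies $\|f-A_jf\|_\infty\le C2^{-j\alpha}$. In particular $\|f-A_Jf\|_\infty\le C\epsilon$.

For $1\le j\le J$ we have $A_jf-A_{j-1}f=\sum_tu_t$. Here $t=(a,a')$ ranges over the pairs for which $B_{j,a}$ meets $B_{j-1,a'}$, and
$$u_t=\varphi_{j,a}\,\varphi_{j-1,a'}\,(p_{j,a}-p_{j-1,a'}).$$
At most $4^k$ of these terms are nonzero at any point.

Let $B_t\subset[0,1]^k$ be a cube of side $\min\{1,8\cdot2^{-j}\}$ that contains both boxes, and let $c_t=\|p_{j,a}-p_{j-1,a'}\|_{L_\infty(B_t)}$. Then $|u_t|\le c_t$ and $\mathrm{Lip}(u_t)\le C2^jc_t$. The cubes $B_t$ have bounded overlap. We apply (5) on $B_t$, taking for $p$ a constant, a Taylor polynomial, or the Bramble–Hilbert polynomial. This gives, respectively,
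$$c_t\le C2^{-j\alpha},\qquad c_t\le C2^{-j\beta}\ \text{ (Hölder)},\qquad\sum_tc_t^q\le C2^{j(k-\nu q)}\ \text{ (Sobolev)}.\tag{6}$$

(2) Let $\mu_t=\mu(B_{j,a})$, and discard the terms with $\mu_t=0$. At most $C2^{jD}$ terms remain at level $j$. They satisfy $\sum_t\mu_t\le C$ and $\mu_t\le C2^{-jm}$.

Sort these terms by decreasing mass, and for each $i\ge0$ put those whose rank lies in $[2^i,2^{i+1})$ in one group $\Gamma$. There are at most $Cj$ nonempty groups. For such a group, let $s$ be the point of $[m,D]$ closest to $i/j$. The term of rank $n$ has mass at most $C/n$, so
$$|\Gamma|\le C2^{js},\qquad\quad\mu_t\le C2^{-js}\ \text{ for }t\in\Gamma.$$
It follows that
$$\Big\|\sum_{t\in\Gamma}u_t\Big\|^2_{L_2(\mu)}\le4^k\sum_{t\in\Gamma}c_t^2\mu_t\le C2^{-js}\sum_{t\in\Gamma}c_t^2\le C2^{-2j\beta(s)}.\tag{7}$$
For a Hölder node, the last step uses the second bound in (6). For a Sobolev node, the first bound in (6) gives $C2^{-2j}$. The third bound and Hölder's inequality give
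$$C\,2^{-js}\,|\Gamma|^{1-2/q}\,2^{2j(k/q-\nu)}\le C2^{-2j(\nu-(k-s)/q)}.$$
The smaller of these two bounds is the one in (7).

(3) Let $\tilde f$ be the sum of $A_0f$ and of all groups with $2^{-j\beta(s)}\ge\epsilon$. By (7), the omitted groups contribute an error of at most $CJ^2\epsilon$. Each retained group has at most $C2^{js}\le C\epsilon^{-s/\beta(s)}\le C\epsilon^{-\rho}$ terms. So $\tilde f$ has at most $CJ^2\epsilon^{-\rho}$ terms.

By (6), any sum of terms of level $j$ is bounded by $C2^{-j\alpha}$ and is $C2^{j(1-\alpha)}$-Lipschitz. Such a sum is therefore $\alpha$-Hölder with constant $C$. The same holds for $A_0f$. Summing over the levels gives the constant $CJ$.

(4) Expand each polynomial in monomials. Each term of $\tilde f$ becomes a combination of boundedly many products, with coefficients at most $\epsilon^{-C}$ in absolute value. Each product has at most $2k+\kappa$ factors. These factors are coordinates or hat functions, so they lie in $[0,1]$ and ReLU units compute them exactly. We compute all products in parallel to accuracy $\epsilon^{C'}$, with $C'$ large enough. This takes depth $CJ$ and $CJ$ parameters per product. ∎

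### C.2 Proof of Theorem 3

Let $\epsilon=N^{-1/(2+r)}$ and $\epsilon_v=\epsilon^{1/\lambda_v}$. The law $\mu_v$ of $z_{P(v)}(X)$ satisfies the hypotheses of Lemma 7. The covering condition is Theorem 1(1). The mass condition is trivial when $m_v=0$. Otherwise it holds because $m_v$ of the coordinates are inputs with a bounded joint density.

Apply the lemma with accuracy $\epsilon_v$ at every node. Clip each network to $[0,1]$, and compose the networks along the graph. Call the resulting node values $\hat z_v$. Clipping does not increase the distance to $z_v$, so
$$|z_v-\hat z_v|\le|f_v-\tilde f_v|(z_{P(v)})+C\ell\,\|z_{P(v)}-\hat z_{P(v)}\|^{\alpha_v}+\epsilon_v.$$
Let $e_v=\|z_v-\hat z_v\|_{L_2(\pi)}$, which is zero at the inputs. By Jensen's inequality,
$$e_v\le C\ell^2\epsilon_v+C\ell\sum_{w\in P(v)}e_w^{\alpha_v}.$$
For $w\in P(v)\cap V$ we have $\lambda_w\le\alpha_v\lambda_v$, and hence $\epsilon_w^{\alpha_v}\le\epsilon_v$. By induction, $e_v\le\ell^C\epsilon_v$. In particular $e_o\le\ell^C\epsilon$.

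Values in $[0,1]$ can be carried across layers by single ReLU units. The whole network therefore has depth at most $C\ell$ and parameters bounded by $N^C$. Its number of nonzero parameters is at most
$$C\ell^3\sum_v\epsilon^{-\rho_v/\lambda_v}\le C\ell^3\epsilon^{-r}=o(N).$$
Round the parameters toward zero to multiples of $2^{-\ell^5}$. Each of the at most $\ell^2$ layers amplifies errors and activations by at most $2^{O(\ell^2)}$. So the output changes by at most $2^{-\ell^5+O(\ell^4)}\le\epsilon$. Thus, for some power of two $K\le C\ell^3\epsilon^{-r}$, the class $\mathcal H_K$ contains a function $h$ with $\mathcal L(h)\le\ell^C\epsilon^2$. Counting the positions and values of the parameters gives $\log|\mathcal H_K|\le CK\ell^5$.

We now use the oracle inequality for least squares (Schmidt-Hieber, 2020, Lemma 4, for a finite class). Suppose that $f^*$ and the elements of a finite class $\mathcal H$ take values in $[0,1]$. Then a least squares fit $\hat h\in\mathcal H$ on $n$ samples satisfies
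$$\mathbb E\,\mathcal L(\hat h)\le C\Big(\min_{h\in\mathcal H}\mathcal L(h)+\frac{1+\log|\mathcal H|}n\Big).\tag{8}$$
We apply (8) to $\mathcal H_K$ on the first half of the data. Conditionally on that half, we apply it again to the at most $\ell+1$ fitted networks on the second half. This gives
$$\mathbb E\,\mathcal L(\hat f)\le\ell^C\Big(\epsilon^2+\frac{\epsilon^{-r}}N\Big)\le CN^{-\frac2{2+r}}\log^CN.\qquad∎$$

## D Removing the Logarithms

*Proof of Proposition 4.* For the upper bound, we show that $\mathcal F$ has a uniform $C\epsilon$-cover of log-cardinality at most $C\epsilon^{-r}$. The claim then follows from (8) with $\epsilon=N^{-1/(2+r)}$.

Following Bartlett et al. (2017) and Jacot et al. (2025), we cover each node on the outputs of the nodes that have already been covered. Each node is encoded in the manner of Kolmogorov & Tikhomirov (1959).

Let $\epsilon_v=\epsilon^{1/\lambda_v}$. Suppose that the codes of the earlier nodes determine functions $\hat z_w$ with values in $[0,1]$ and $\|\hat z_w-z_w\|_\infty\le C\epsilon_w$, the inputs being exact. These codes also determine the set $\hat S=\hat z_{P(v)}([0,1]^d)$, which lies within $C\epsilon_v^{1/\alpha_v}$ of the image of $z_{P(v)}$.

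Let $J=\lceil\log_2(1/\epsilon_v)/\beta_v\rceil$. Since $\beta_v\ge\alpha_v$, Theorem 1(1) shows that for every $j\le J$, at most $C2^{jD_v}$ dyadic cubes of side $2^{-j}$ meet $\hat S$.

For each such cube $Q$, write the Taylor polynomial of $f_v$ of degree $\kappa_v$ at the center of $Q$, in coordinates centered there and rescaled by $2^j$. Round its coefficients to multiples of $2^{-j\beta_v}$, and call the result $p_Q$. Then $\|f_v-p_Q\|_{L_\infty(Q)}\le C2^{-j\beta_v}$. So, on $Q$, the polynomial $p_Q$ is within $C2^{-j\beta_v}$ of the polynomial of the parent cube. Given the latter, there are boundedly many possibilities for $p_Q$. There are also boundedly many possibilities at $j=0$.

All these polynomials are therefore described by $C2^{JD_v}\le C\epsilon^{-r}$ bits. The clipped polynomials of level $J$ approximate $f_v$ on $\hat S$ to within $C\epsilon_v$. Evaluating them at $\hat z_{P(v)}$ defines $\hat z_v$. Since $f_v$ is $\alpha_v$-Hölder, we get $\|\hat z_v-z_v\|_\infty\le C\epsilon_v$. This completes the induction.

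For the lower bound, assume that all $\beta_u\ge1$, and let $v$ attain $r$. By Menger's theorem, there are $D_v$ vertex-disjoint paths from $I$ to $P(v)$. Along these paths, let each node output a small constant times the value of its predecessor. Let the other ancestors of $v$ in $V$ output zero.

For uniform inputs, $D_v$ coordinates of $z_{P(v)}$ are then independent and uniform on fixed intervals. So the collision bound of Theorem 1(2) holds for $s=D_v$ with no logarithm, and the covering bound holds by Theorem 1(1). Section B now applies with every factor $\log^M$ removed. ∎

## E Layered Compositions

*Proof of Corollary 5.* For each wiring, delete the non-input nodes that have no path to the output. Every remaining component $v$ of $g_i$ has $\lambda_v=\prod_{l>i}\alpha_l$. Any given component can be kept by a suitable wiring of the later layers, and this does not affect $D_v$. There are finitely many wirings, and the estimator of Theorem 3 is the same for all of them. The first claim therefore follows from Theorems 2 and 3.

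Let $D$ be the right-hand side of (2). We call the $d_j$ arguments of $g_j$ the nodes of level $j$. A component of $g_i$ has at most $t_i$ parents. At most $d_j$ units of flow leave level $j$, and they are multiplied by at most $1/(\alpha_j\cdots\alpha_{i-1})$ before being collected at level $i$. Hence $D_i\le D$.

Conversely, let $F_j=D\,\alpha_j\cdots\alpha_{i-1}$ for $j\le i$, so that $F_i=D$ and $F_j\le d_j$. Give the $n$-th node of level $j$ the interval
$$I_{j,n}=[n-1,n)\cap[0,F_j).$$
From this node to the $n'$-th node of level $j+1$, send a flow equal to the length of $I_{j,n}\cap\alpha_jI_{j+1,n'}$. We create the edge only if this length is positive. At level $i$, the $n$-th node collects $|I_{i,n}|$.

The $n$-th node of level $j$ then has outflow $|I_{j,n}|\le1$. For $j\ge1$ its inflow is $\alpha_{j-1}|I_{j,n}|$. The root can supply level $0$ because $F_0\le d_0$. So this is a flow of value $D$ into $\lceil D\rceil\le t_i$ nodes, which we take as the parents of $v$.

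It remains to check the fan-ins. The interval $\alpha_jI_{j+1,n'}$ has length at most one, so it overlaps at most $\min\{2,d_j\}$ intervals of level $j$. It overlaps only one of them when $\alpha_j=1$. By assumption, the wiring is therefore admissible, and $D_i\ge D$. ∎
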